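# Smoothed learning of DNF from positive examples, with relative error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalai, Samorodnitsky and Teng proved that DNFs are PAC learnable in polynomial time over product distributions with randomly perturbed parameters. We show that polynomial time suffices, over the same distributions, for a more demanding task. The learner knows the distribution but sees only positive examples, and its error must be at most $\epsilon\cdot\Pr[f=1]$, even when $\Pr[f=1]$ is exponentially small. The best previous algorithm for this task, given by De, Diakonikolas and Servedio for the uniform distribution, takes quasi-polynomial time.

As a consequence, DNFs remain PAC learnable in polynomial time when the smoothed product distribution is conditioned on an unknown DNF event of arbitrarily small probability.

## 1 Introduction

In Valiant's PAC model [19], a learner sees examples of both labels and is judged by its additive error. This does not suit a rare concept. Data about such a concept usually comes as a collection of its instances. Moreover, once $\Pr[f=1]\le\epsilon$, the hypothesis that always says no is acceptable. For DNFs over bounded product distributions, the additive criterion lets the learner ignore every term of more than logarithmic length.

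De, Diakonikolas and Servedio [9] therefore proposed learning from random satisfying assignments, with error measured relative to $\Pr[f=1]$. They learn $s$-term DNFs over the uniform distribution in time $n^{O(\log(s/\epsilon))}$. A polynomial bound would be surprising there. The problem contains ordinary DNF learning, for which statistical query algorithms need superpolynomial time [3].

For ordinary DNF learning, two ways around this barrier are well known. Jackson [14] uses membership queries. Kalai, Samorodnitsky and Teng [15, Theorem 7] use only random examples, but perturb the parameters of a product distribution, in the spirit of smoothed analysis [18]. Feldman [11] simplified their algorithm and extended it to low-weight thresholds of terms. Chandrasekaran and Klivans [4] learn juntas over smoothed Markov random fields, and Gheorghiu [13] has recently obtained agnostic DNF learning with queries. All of these guarantees are additive. We prove that the theorem of [15] holds with relative error and without negative examples.

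Several neighboring results address different questions. Chen, Pires, Pitassi and Servedio [7] test DNFs in relative error, and Alman, Nadimpalli, Patel and Servedio [1] list-decode a term in quasi-polynomial time; both use queries. Chen and Moitra [6] learn mixtures of subcubes in quasi-polynomial time. Work on truncated product distributions [12, 5] estimates the distribution given access to the truncation set, whereas we seek the set. Lee, Mehrotra and Zampetakis [17] study positive examples under a different notion of smoothness, defined through a reference distribution.

### 1.1 Positive examples from smoothed product distributions

Let $\mathcal D_\mu$ be the product distribution on $\{-1,1\}^n$ with mean $\mu$. Fix a constant $c\in(0,1/2)$ and a radius $\sigma\in(0,c]$. An adversary picks a satisfiable $s$-term DNF $f:\{-1,1\}^n\to\{0,1\}$ and a vector $\bar\mu\in[2c-1,1-2c]^n$. Then $\mu=\bar\mu+\Delta$, with $\Delta$ uniform in $[-\sigma,\sigma]^n$. The model of [15] is the case $\sigma=c$.

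As in [15], the learner is told $\mu$. Unlabeled examples from $\mathcal D_\mu$ serve equally well (Section 2). Apart from the bound $s$, its only information about $f$ is a supply of independent draws from $\mathcal D_\mu$ conditioned on $f=1$.

**Theorem 1.** *Fix $c\in(0,1/2)$. There is an algorithm that, for all $f,\bar\mu,\sigma$ as above and all $\epsilon,\delta\in(0,1/2)$, uses positive examples only, runs in time*
$$\left(\frac{ns}{\epsilon\delta}\right)^{O(\log(1/\sigma))},$$
*and with probability at least $1-\delta$ outputs a hypothesis $h$ such that*
$$\Pr_{\mathcal D_\mu}[h\ne f]\ \le\ \epsilon\cdot\Pr_{\mathcal D_\mu}[f=1].$$
*It also outputs a $(1\pm\epsilon)$-approximation of $\Pr_{\mathcal D_\mu}[f=1]$, and a sampler within total variation distance $\epsilon$ of the distribution of positive examples. The probability is over $\Delta$, the examples and the algorithm's coins. The constant in the exponent depends only on $c$.*

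For $\sigma=c$ the time is $\mathrm{poly}(n,s,1/\epsilon,1/\delta)$, and Theorem 7 of [15] follows (Corollary 11). When $s$, $1/\epsilon$ and $1/\delta$ are polynomial in $n$, even a radius $\sigma=n^{-o(1)}$ gives time $n^{o(\log n)}$. To our knowledge, no query-free algorithm for this task was known to beat $n^{O(\log n)}$ at any radius.

If $\Pr[f=1]$ is at least inverse polynomial, dispensing with negative examples is routine, since statistical queries can be answered from positive and unlabeled data [10]. The substance of Theorem 1 is that it assumes nothing about $\Pr[f=1]$ or the lengths of the terms.

### 1.2 Overview of the approach

Long terms can be well hidden. Take a linear code with about $n$ codewords, length $\log^2n$ and dual distance $q=\Omega(\log n/\log\log n)$. Let $f$ say that some unknown $\log^2 n$ variables form a codeword. This DNF has about $n$ terms, and over the uniform distribution $\Pr[f=1]=n^{-\Theta(\log n)}$. Yet any $q-1$ bits of a positive example are uniform. A perturbation makes the low-order statistics informative, but the method of [15] then finds sets of only $O(\log n)$ variables, a vanishing fraction of a term.

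We first build what [9] calls a *densifier*. Ours is a short list of conjunctions that includes, for every significant term, all but $O(L)$ of its literals, where $L\approx\log(ns/\epsilon\delta)$. Inside such a conjunction $f$ is dense, and Fourier methods apply.

**Growing and pruning.** Given a part $Q$ of a term $C$, we produce polynomially many extensions of $Q$, one of which adds $t+1=\Theta(L)$ literals of $C$. We then cut the list back to a fixed polynomial size, losing at most $t$ literals. After at most $n$ rounds the term is nearly complete.

**Dependence on the perturbation.** The natural way to extend $Q$ is to condition on it and look for heavy Fourier coefficients. However, $Q$ was computed from the data, so it depends on $\Delta$, and there are too many possible $Q$ for a union bound. The same obstacle kept [15] from using boosting.

We overcome it with a dichotomy. A missing literal that is almost always true given $Q$ can be seen directly. A missing literal that is often false must be absent from many terms close to $C$. So if most missing literals are of the second kind, a constant fraction of them lie in a single set $C\setminus C_j$. There are only $s^2$ such sets, and they do not depend on $\Delta$. We look only at a sparse random set of coordinates. With inverse-polynomial probability, $Q$ differs from $C$ on those coordinates only inside $C\setminus C_j$, and a union bound becomes possible.

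**Counting the cores.** The last stage must condition on all of $Q$, and needs a different argument. We steer $Q$ into a family of conjunctions, called cores, that is defined by the formula alone. An entropy argument shows that there are only polynomially many cores.

### 1.3 Organization

Section 1.4 fixes notation, and Section 1.5 adapts the Fourier tools of [15]. Section 1.6 extends a partial term, Section 1.7 finds the cores, and Section 1.8 proves Theorem 1. Section 2 returns to the PAC model. The longer proofs are in the appendices.

### 1.4 Preliminaries

Write $\mathcal D(\cdot)$ for probability under $\mathcal D_\mu$. Let $f=C_1\vee\dots\vee C_s$, where we may assume that every term is satisfiable. Put $Z=\mathcal D(f)$ and $P=\mathcal D(\cdot\mid f)$.

A conjunction is viewed both as an event and as a set of literals on distinct variables. The symbols $\subseteq,\cup,\cap,\setminus$ and $|\cdot|$ always refer to the literals. We write $\mathrm{var}(Q)$ for the variables of $Q$, and $Q[W]$ for the literals of $Q$ whose variables lie in $W$.

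We use the following parameters:
$$b=c/2,\qquad \lambda=\ln(1/b),\qquad A=8\lambda/b^2,$$
$$L=\left\lceil\ln\frac{1000ns}{b\epsilon\delta}\right\rceil,\qquad \gamma=e^{-L},\qquad L'=L\ln(2/\sigma),$$
$$t=\lceil 4L/b\rceil,\qquad r_0=\tfrac2b\left(t\ln\tfrac2b+L+1\right),\qquad M=\lceil 32r_0/b\rceil .$$
Constants in $O(\cdot)$ depend only on $c$. Thus $2t\le M=O(L)$, and the time bound to be proved is $e^{O(L')}$. Every call to a subroutine uses fresh examples and coins.

A term $C$ is *major* if $P(C)\ge\gamma$. At least one term is major, since $s\gamma<1$.

Each literal has probability in $[b,1-b]$, so every conjunction $Q$ satisfies
$$b^{|Q|}\le\mathcal D(Q)\le e^{-b|Q|}.\tag{1}$$
For every term we have $P(\cdot\mid C_j)=\mathcal D(\cdot\mid C_j)$, and hence
$$P(C_j\wedge Q)\le P(C_j)\,e^{-b|Q\setminus C_j|}.\tag{2}$$

The functions $\chi_S=\prod_{i\in S}(x_i-\mu_i)/\sqrt{1-\mu_i^2}$ are orthonormal under $\mathcal D_\mu$, and we write $\hat g(S)=\mathrm E_{\mathcal D}[g\chi_S]$. We also use $\psi_S=\prod_{i\in S}(x_i-\mu_i)/2$. These functions are orthogonal and bounded by $1$ in absolute value.

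### 1.5 Fourier properties of conditioned distributions

For a conjunction $Q$ and a set $S$ disjoint from $\mathrm{var}(Q)$, define
$$a_Q(S)=\mathrm E_P[1_Q\,\psi_S]\in[-1,1].$$
This quantity can be estimated from positive examples. Let $f_Q$ be the restriction of $f$ by $Q$, let $F_Q$ be its multilinear polynomial, and let $\partial_S$ denote the mixed partial derivative in the variables $S$. Expanding $F_Q$ around $\mu$ gives
$$a_Q(S)=\frac{\mathcal D(Q)}Z\,\partial_SF_Q(\mu)\prod_{i\in S}\frac{1-\mu_i^2}2,\qquad \hat f_Q(S)=\partial_SF_Q(\mu)\prod_{i\in S}\sqrt{1-\mu_i^2}.\tag{3}$$

The perturbation is used only through the next lemma, which is essentially Lemma 17 of [15].

**Lemma 2.** *Let $F$ be a multilinear polynomial and $T\subseteq U$ be sets, none depending on $\Delta$, and let $0<\alpha\le1$. Condition on the values $\Delta_i$ for $i\notin U$, which determine $\partial_UF(\mu)$. Then*
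$$\Pr\big[\,|\partial_TF(\mu)|<\alpha|\partial_UF(\mu)|\,\big]\le\sqrt\alpha\,(4/\sigma)^{|U|/2}.$$

*Proof.* Let $v=|U\setminus T|$. The event is empty if $v=0$ or $\partial_UF(\mu)=0$. Otherwise, $\partial_TF(\mu)$ is multilinear in the $v$ independent uniform variables $\Delta_i/\sigma\in[-1,1]$, $i\in U\setminus T$. Its top coefficient is $\sigma^v\partial_UF(\mu)$. By [15, Lemma 4], such a polynomial with top coefficient $\pm1$ has absolute value at most $\xi$ with probability at most $2^v\sqrt\xi$. Rescale and take $\xi=\alpha\sigma^{-v}$. □

We search for coefficients by the greedy feature construction of [15].

> **Algorithm Search**$(Q,W,k,\tau,B)$.
>
> 1. Keep $\varnothing$, and estimate $a_Q(\varnothing)$ to within $\tau/4$.
> 2. For $i=1,\dots,k$, consider each set $S$ obtained by adding a new variable of $W\setminus\mathrm{var}(Q)$ to a kept set of size $i-1$. Estimate $a_Q(S)$ to within $\tau/4$. Keep $S$ if the estimate has magnitude at least $3\tau/4$.
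> 3. Stop with empty output as soon as more than $B$ nonempty sets are kept. Otherwise, output the kept sets and their estimates.

**Lemma 3.** *Search runs in time $\mathrm{poly}(n,k,B,1/\tau,L)$. Suppose that at most $B$ sets $S\subseteq W\setminus\mathrm{var}(Q)$ have $|a_Q(S)|\ge\tau/2$. Then, with probability at least $1-\gamma$, all estimates are accurate, and the output includes every $U\subseteq W\setminus\mathrm{var}(Q)$ with $|U|\le k$ whose subsets $T$ all satisfy $|a_Q(T)|\ge\tau$.*

*Proof.* There are $O(nB)$ estimates, and Hoeffding's inequality makes them all accurate with the stated probability and cost. Every kept nonempty set then has $|a_Q(S)|\ge\tau/2$, so the search does not stop early. All subsets of $U$ are kept, by induction on their size. □

### 1.6 Extending a partial term

Let $C$ be a major term and let $Q\subseteq C$. Call a literal $\ell\in C\setminus Q$ *visible* if $P(\ell\mid Q)\ge1-b/4$, and *hidden* otherwise.

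The subroutine **Frequent**$(Q)$ draws $e^{O(L)}$ examples and retains those that satisfy $Q$. It returns the literals outside $Q$ that are true on at least a $1-b/2$ fraction of the retained examples, or the empty set if there are none. We choose the sample size so that, whenever $P(Q)\ge\gamma$, all these frequencies are accurate to $b/4$ with probability at least $1-\gamma$.

**Lemma 4.** *Let $C$ be major, $Q\subseteq C$ and $d=|C\setminus Q|$.*

*(a) With probability at least $1-\gamma$, Frequent$(Q)$ returns at most $Ad$ literals, including all visible ones.*

*(b) There is a distribution on the terms $C_j$ with $|C\setminus C_j|\le d+t$ under which each hidden literal is absent from $C_j$ with probability at least $b/8$.*

*Proof.* (a) We have $P(Q)\ge P(C)\ge\gamma$, so assume the frequencies are accurate. All visible literals are then returned. Each returned literal has $P(\ell\mid Q)\ge1-3b/4$, while $\mathcal D(\ell)\le1-b$.

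The density of $P(\cdot\mid Q)$ with respect to $\mathcal D(\cdot\mid Q)$ is at most $1/\mathcal D(f\mid Q)\le b^{-d}$. Their relative entropy is therefore at most $\lambda d$. Relative entropy with respect to a product distribution is at least the sum of the relative entropies of the one-bit marginals. By Pinsker's inequality, the variable of each returned literal contributes at least $2(b/4)^2$. These variables are distinct, so there are at most $8\lambda d/b^2$ of them.

(b) Draw $x$ from $P(\cdot\mid Q)$, and let $C_j$ be the first term that $x$ satisfies. A hidden literal is false at $x$ with probability more than $b/4$, and in that case it is absent from $C_j$. By (2), the event $|Q\setminus C_j|>t$ has probability at most $se^{-bt}/\gamma\le s\gamma^3\le b/8$. When it occurs, replace $C_j$ by $C$. □

The two steps of the next algorithm handle the two kinds of literals. The parameters $\tau$ and $B$ are fixed in Appendix A, with $1/\tau$ and $B$ both $e^{O(L')}$.

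> **Algorithm Extend**$(Q)$.
>
> 1. Let $H=\mathrm{Frequent}(Q)$. If $|H|>t$, repeat $\lceil L(4A)^{t+1}\rceil$ times: output the union of $Q$ with a uniformly random $(t+1)$-subset of $H$.
> 2. For each integer $d$ with $2M\le d\le n$, repeat $\lceil 8Le^{2M}\rceil$ times:
>
>    (a) Put each variable in $W$ independently with probability $M/d$.
>
>    (b) Run Search$(Q[W],W,t+1,\tau,B)$.
>
>    (c) For each returned set of size $t+1$, output all $2^{t+1}$ extensions of $Q$ to those variables.

On every input, Extend takes time $e^{O(L')}$. Let $J=e^{O(L')}$ bound the number of its outputs.

**Lemma 5.** *With probability at least $1-\gamma$ over $\Delta$, the following holds simultaneously for all major terms $C$ and all $Q\subseteq C$ with $|C\setminus Q|\ge2M$. With probability at least $1-2\gamma$, Extend$(Q)$ outputs some $Q'\subseteq C$ with $|Q'|=|Q|+t+1$.*

The proof is in Appendix A. Because one event over $\Delta$ covers every $Q$, the lemma applies to conjunctions computed from earlier examples.

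### 1.7 Finding the cores

Let $r$ be the least integer with $\gamma^{-r}\ge\max(J,\,2Lb^{-t}/\gamma)$, and let $N=\lceil\gamma^{-2r}\rceil$. Then $N=e^{O(L')}$.

The next routine relies on several examples landing in one term, as does the densifier of [9]. Here the examples only have to select from a list, so for $\sigma=c$ a constant number of them is enough.

> **Algorithm Prune**$(\mathcal Q)$. Repeat $N$ times:
>
> 1. Draw $x^0,x^1,\dots,x^r$ from $P$.
> 2. Let $Q'$ be a longest member of $\mathcal Q$ satisfied by all of $x^1,\dots,x^r$, with ties broken in a fixed order. If $Q'$ exists, output the conjunction of those literals of $Q'$ that are true at $x^0$.

**Lemma 6.** *Suppose $|\mathcal Q|\le NJ$, and $\mathcal Q$ contains some $Q\subseteq C$ with $C$ major. With probability at least $1-\gamma$, Prune outputs some $Q''\subseteq C$ with $|Q''|\ge|Q|-t$.*

*Proof.* In one repetition, all $r+1$ examples satisfy $C$ with probability at least $\gamma^{r+1}$. Given this, they are independent draws from $\mathcal D(\cdot\mid C)$. In particular $Q'$ exists and $|Q'|\ge|Q|$.

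A member of $\mathcal Q$ with more than $t$ literals outside $C$ is satisfied by all of $x^1,\dots,x^r$ with probability at most $e^{-btr}\le\gamma^{4r}$. Since $NJ\gamma^{4r}\le2\gamma^r\le1/2$, we have $|Q'\setminus C|\le t$ with probability at least $1/2$. In that case $x^0$ falsifies every literal of $Q'\setminus C$ with probability at least $b^t$, and the output is $Q'\cap C$.

Each repetition thus succeeds with probability at least $\gamma^{r+1}b^t/2\ge L/N$. All of them fail with probability at most $e^{-L}$. □

**Definition 1.** A *core* of a term $C$ is a conjunction $C\setminus R$, where $R\subseteq C$ and $|R|\le2M$, with the following property. There is a distribution on the terms $C_j$ with $|C\setminus C_j|\le3M$ under which each literal of $R$ is absent from $C_j$ with probability at least $b/8$.

This definition does not involve $\Delta$. A term can have $n^{\Theta(L)}$ subsets of size at most $2M$, but few of them give cores.

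**Lemma 7.** *The terms of $f$ have at most $K=s(2M+1)\,(s2^{5M})^{8/b}=e^{O(L)}$ cores in total.*

The proof is in Appendix B.

> **Algorithm Find cores.**
>
> 1. Let $\mathcal Q_0$ contain only the empty conjunction.
> 2. For $i=1,\dots,n$, let $\mathcal Q_i=\mathrm{Prune}\big(\bigcup_{Q\in\mathcal Q_{i-1}}\mathrm{Extend}(Q)\big)$.
> 3. For each $Q\in\mathcal Q_0\cup\dots\cup\mathcal Q_n$, let $H=\mathrm{Frequent}(Q)$. If $|H|\le2AM$, output $Q\cup H'$ for every $H'\subseteq H$.

**Lemma 8.** *Find cores runs in time $e^{O(L')}$. With probability at least $1-5\gamma ns$, its output includes a core of every major term.*

*Proof.* Each $\mathcal Q_i$ has at most $N$ members. This gives the time bound and the size condition of Lemma 6.

Fix a $\Delta$ for which the conclusion of Lemma 5 holds, and fix a major term $C$. Suppose $\mathcal Q_{i-1}$ contains some $Q\subseteq C$ with $|C\setminus Q|\ge2M$. By Lemmas 5 and 6, except with probability $3\gamma$, the list $\mathcal Q_i$ contains a subset of $C$ of size at least $|Q|+1$. So, except with probability $3\gamma n$, some list contains a $Q\subseteq C$ with $|C\setminus Q|<2M$.

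By Lemma 4(a), except with probability $\gamma$, step 3 outputs the union of this $Q$ with its visible literals. That union is $C\setminus R$, where $R$ is the set of hidden literals. It is a core by Lemma 4(b), because $2M+t\le3M$.

The total failure probability is at most $\gamma+s(3\gamma n+\gamma)\le5\gamma ns$. □

### 1.8 Learning the DNF from its cores

A DNF can be recovered from its heavy low-degree coefficients, as was discovered in [15]. We use Feldman's version of this fact [11].

**Lemma 9** ([15, 11]). *Let $\eta\in(0,1)$, $k=\lceil\ln(8s/\eta)/b\rceil$ and $\beta=\eta/(60s2^k)$. There is an algorithm that takes $\mu$ and a table of estimates $\tilde g(S)$, with missing entries read as $0$, and outputs a Boolean hypothesis. Its running time is polynomial in $n$, $1/\beta$, $L$ and the size of the table. If $g$ is a DNF with at most $s$ terms and $|\tilde g(S)-\hat g(S)|\le\beta$ for all $|S|\le k$, then the hypothesis has error at most $\eta$ with probability at least $1-\gamma$.*

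Since cores are few and do not depend on $\Delta$, one perturbation makes such a table obtainable inside all of them.

**Lemma 10.** *There is a procedure Candidates$(Q)$ that runs in time $e^{O(L')}$ and outputs a list of Boolean functions, each vanishing outside $Q$. With probability at least $1-\gamma$ over $\Delta$, the following holds for every major term $C$ and every core $Q$ of $C$. With probability at least $1-2\gamma$, the list contains a function $g$ such that*
$$\mathcal D\big(g\ne(f\wedge Q)\big)\le\gamma^3\,\mathcal D(C).\tag{4}$$

Both lemmas are proved in Appendix C. It remains to pick out the useful candidates without negative examples and without knowing $Z$.

*Proof of Theorem 1.* Run Find cores, and run Candidates on each of its outputs. Except with probability $5\gamma ns+\gamma+2\gamma s$, every major term $C$ has a candidate $g_C$ satisfying (4) for some core $Q$ of $C$. This candidate misses at most a $\gamma^3$ fraction of $C$, and $\mathcal D(C\mid Q)\ge b^{2M}$. Therefore
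$$P(g_C)\ge(1-\gamma^3)\gamma,\qquad \mathcal D(g_C\mid Q)\ge(1-\gamma^3)b^{2M},\qquad \mathcal D(f\mid g_C)\ge1-\gamma^2 .$$

We now make $e^{O(L')}$ estimates, each to additive accuracy $e^{-O(L)}$, with total failure probability $\gamma$. The overall failure probability is then at most $9\gamma ns\le\delta$.

*Discarding small candidates.* For each candidate $g$, with its conjunction $Q$, estimate $P(g)$ to within $\gamma/4$. Also estimate $\mathcal D(g\mid Q)$ to within $b^{2M}/4$, by sampling from $\mathcal D(\cdot\mid Q)$. Discard $g$ unless the estimates are at least $\gamma/2$ and $b^{2M}/2$ respectively. Every $g_C$ survives. Every survivor has $P(g)\ge\gamma/4$ and $\mathcal D(g\mid Q)\ge b^{2M}/4$.

*Discarding impure candidates.* Since $\mathcal D(Q)$ is known, for each survivor we can compute an estimate $\tilde v(g)$, accurate to a factor $1\pm\gamma^2$, of
$$v(g)=\frac{P(g)}{\mathcal D(Q)\,\mathcal D(g\mid Q)}=\frac{\mathcal D(f\mid g)}Z.$$
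Let $v^*$ be the largest estimate. We have $Z\tilde v(g_C)\ge1-2\gamma^2$ for each major $C$, and $Z\tilde v(g)\le1+\gamma^2$ for every survivor. So $Zv^*\in[1-2\gamma^2,1+\gamma^2]$, and $1/v^*$ is the promised approximation of $Z$.

Accept $g$ if $\tilde v(g)\ge(1-3\gamma^2)v^*$. Every $g_C$ is accepted. Every accepted $g$ has $\mathcal D(f\mid g)\ge1-6\gamma^2$, and hence $\mathcal D(g\wedge\neg f)\le7\gamma^2Z$.

*Combining.* Start with $h=0$ and go through the accepted candidates. For each $g$, estimate $P(g\wedge\neg h)$ to within $\gamma/2$, and replace $h$ by $h\vee g$ if the estimate is at least $3\gamma/2$. Each replacement raises $P(h)$ by at least $\gamma$. So there are at most $1/\gamma$ of them, and $\mathcal D(h\wedge\neg f)\le7\gamma Z$.

At the end, $P(g\wedge\neg h)\le2\gamma$ for every accepted $g$. Thus $P(C\wedge\neg h)\le2\gamma+\gamma^3$ for each major term, while the other terms have $P(C)<\gamma$. It follows that $\mathcal D(f\wedge\neg h)\le3s\gamma Z$. Altogether,
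$$\mathcal D(h\ne f)\le(7+3s)\gamma Z\le\epsilon Z.$$

*Sampling.* Write $h=g_1\vee\dots\vee g_m$, where $m\le1/\gamma$ and $g_i$ came from $Q_i$. Following Karp and Luby [16], pick $i$ with probability proportional to $\mathcal D(Q_i)$ and draw $x$ from $\mathcal D(\cdot\mid Q_i)$. Accept $x$ if $i$ is the least index with $g_i(x)=1$, and otherwise try again. Each attempt succeeds with probability $\mathcal D(h)/\sum_i\mathcal D(Q_i)\ge\gamma b^{2M}/4$. An accepted point has distribution $\mathcal D(\cdot\mid h)$, whose distance from $P$ is at most $\mathcal D(h\ne f)/Z\le\epsilon$. □

## 2 Learning under unknown selection

Suppose that labeled data is collected only from the part of a population that meets an unknown criterion $\varphi$. The resulting distribution can be far from every product distribution, and may be supported on an exponentially small part of the cube.

**Corollary 11.** *Fix $c$ and take $\sigma=c$. Let $f$ and $\varphi$ be unknown $s$-term DNFs chosen before the perturbation, with $\varphi$ satisfiable. Given $\mu$ and examples $(x,f(x))$ with $x\sim\mathcal D(\cdot\mid\varphi)$, one can find, in time $\mathrm{poly}(n,s,1/\epsilon,1/\delta)$ and with probability at least $1-\delta$, a hypothesis $h$ with $\mathcal D(h\ne f\mid\varphi)\le\epsilon$.*

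*Proof.* The positive examples are drawn from $\mathcal D(\cdot\mid f\wedge\varphi)$, and $f\wedge\varphi$ is a DNF with at most $s^2$ terms. Let $m$ be the sample size of Theorem 1 for such formulas at confidence $1-\delta/2$. Draw $O((m+\log(1/\delta))/\epsilon)$ examples.

If fewer than $m$ are positive, output $0$. When $\mathcal D(f\mid\varphi)>\epsilon$, this happens with probability at most $\delta/2$. Otherwise apply Theorem 1, which gives $\mathcal D(h\ne(f\wedge\varphi))\le\epsilon\,\mathcal D(f\wedge\varphi)\le\epsilon\,\mathcal D(\varphi)$. □

The case $\varphi\equiv1$ is Theorem 7 of [15].

**Unlabeled examples in place of $\mu$.** Suppose the learner has unlabeled examples from $\mathcal D_\mu$ instead of $\mu$ itself. It can estimate each $\mu_i$ to within $\xi^2$, add a uniform vector $u\in[-\xi,\xi]^n$, and give the result to the algorithm. Three facts justify this:

- Given $\mu$ and an accurate estimate, the result is within total variation distance $O(n\xi)$ of $\mu+u$.
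- The law of $\mu+u$ is within $O(n\xi/\sigma)$ of uniform on $\bar\mu+[-\sigma,\sigma]^n$.
- Pointwise, $\mathcal D_{\mu+u}/\mathcal D_\mu=1\pm O(n\xi)$.

So a run with $m$ positive examples is within distance $O(nm\xi/\sigma)$ of a legitimate run with parameter $\mu+u$. Relative errors under the two parameters agree up to a factor $1\pm O(n\xi)$. It suffices to run with $\epsilon/2$ and $\delta/2$, and to take $\xi$ to be a small constant times $\epsilon\delta\sigma/(nm)$.

## 3 Conclusions

The perturbation that makes DNFs PAC learnable also makes them learnable from satisfying assignments in relative error. As in [15], the hypothesis is not a DNF and the exponent depends on $c$. We have not tried to optimize it.

Two questions remain open. Can one do without both $\mu$ and unlabeled examples? And does the agnostic decision tree theorem of [15] have a relative-error form? Our proof uses the fact that few terms cover all positive examples, so it does not address the second question.

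## A Analysis of the Extend algorithm

Define $\alpha\in(0,1)$ by
$$4^{8M}\,(4/\sigma)^{4M}\sqrt\alpha=\gamma^3e^{-2M}/8,$$
and set
$$\tau=\alpha\gamma2^{-8M-1},\qquad \Lambda=\ln\frac{4s}\tau,\qquad w=\Lambda+\frac2b\Big(\Lambda+\lambda M+\frac{4\lambda\Lambda}b\Big),\qquad B=\frac{16\,s\,b^{-w}}{\tau^2}.$$
Each of $\ln(1/\tau)$, $\Lambda$, $w$ and $\ln B$ is $O(L')$. As an argument of $a_Q(\cdot)$, a set of literals stands for its set of variables.

*Proof of Lemma 5.* Part (a) defines the event over $\Delta$. Part (b) treats the case of many visible literals, and parts (c) to (f) treat the other case.

**Part (a): good perturbations.** Let $C$ and $C_j$ be any terms, and put $V=C\setminus C_j$. Call a set $W$ *degenerate* for $(C,C_j)$ if $|V[W]|\le8M$ and there are $T\subseteq U\subseteq X\subseteq V[W]$ with
$$|a_{C[W]\setminus X}(T)|<\alpha\,|a_{C[W]\setminus X}(U)|.$$
By (3), this inequality implies $|\partial_TF(\mu)|<\alpha|\partial_UF(\mu)|$ for $F=F_{C[W]\setminus X}$. For fixed $W$ there are at most $4^{8M}$ triples $(T,U,X)$, and neither they nor $F$ depend on $\Delta$. By Lemma 2, a fixed $W$ is degenerate with probability at most $\gamma^3e^{-2M}/8$ over $\Delta$.

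Call $\Delta$ *good* if, for all $C$, $C_j$ and all integers $d\in[2M,n]$, a random $W$ of rate $M/d$ is degenerate with probability at most $e^{-2M}/8$. By Markov's inequality and a union bound, $\Delta$ is good except with probability $s^2n\gamma^3\le\gamma$.

Fix a good $\Delta$, a major term $C$, and any $Q\subseteq C$. Write $R=C\setminus Q$, and suppose that $d=|R|\ge2M$. In particular $d\ge4t$.

**Part (b): at least half of $R$ is visible.** By Lemma 4(a), except with probability $\gamma$, the set $H$ has at most $Ad$ elements and at least $d/2$ of them lie in $R$. A random $(t+1)$-subset of $H$ then lies in $R$ with probability at least
$$\left(\frac{d/2-t}{Ad}\right)^{t+1}\ge(4A)^{-(t+1)}.$$
So step 1 fails with probability at most $2\gamma$ in total.

**Part (c): a useful set of coordinates.** From now on, assume that at least half of $R$ is hidden. By Lemma 4(b) and averaging, there is a term $C_j$ such that $V=C\setminus C_j$ satisfies
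$$|V|\le d+t\le2d,\qquad |R\cap V|\ge bd/16.$$
Consider a repetition of step 2 that uses the true value of $d$, and let $p=M/d\le1/2$. Call $W$ *useful* if
$$(R\setminus V)[W]=\varnothing,\qquad |V[W]|\le8M,\qquad |(R\cap V)[W]|\ge r_0 .$$

The first condition has probability at least $(1-p)^d\ge e^{-2M}$. It is independent of the other two, because $R\setminus V$ and $V$ involve disjoint sets of variables. The second condition fails with probability at most $1/4$, by Markov's inequality. The count in the third has mean at least $bM/16\ge2r_0$, so by a Chernoff bound it fails with probability at most $e^{-r_0/4}\le1/4$. Hence $W$ is useful with probability at least $e^{-2M}/2$.

**Part (d): a large set with heavy subsets.** Suppose $W$ is useful and is not degenerate for $(C,C_j)$. Put $X=R[W]$. Then $X\subseteq V[W]$ and $r_0\le|X|\le8M$. Moreover,
$$Q[W]=C[W]\setminus X,$$
so the conjunction passed to Search is one of those covered in part (a).

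For a literal $\ell$ on variable $i$, we have $1_\ell=\mathcal D(\ell)\pm(x_i-\mu_i)/2$. Multiplying over $\ell\in X$ gives
$$\gamma\le P(C)\le P(Q[W]\wedge X)\le\sum_{S\subseteq X}(1-b)^{|X|-|S|}\,|a_{Q[W]}(S)|.$$
The sets with $|S|\le t$ contribute at most
$$(2/b)^t\sum_{S\subseteq X}(b/2)^{|S|}(1-b)^{|X|-|S|}=(2/b)^t(1-b/2)^{|X|}\le\gamma/2,$$
by the choice of $r_0$. So some $U\subseteq X$ with $|U|>t$ has $|a_{Q[W]}(U)|\ge\gamma2^{-8M-1}$. Since $W$ is not degenerate, $|a_{Q[W]}(T)|\ge\tau$ for every $T\subseteq U$.

**Part (e): few heavy sets.** A binomial variable $Y$ with mean $m$ has $\mathrm E[e^{Y}]\le e^{2m}$ and $\mathrm E[e^{-Y}]\le e^{-m/2}$. So, except with probability $2se^{-\Lambda}=\tau/2\le e^{-2M}/8$ over $W$, every term $C_i$ satisfies
$$|(C_i\setminus Q)[W]|\le2p\,|C_i\setminus Q|+\Lambda,\qquad |(Q\setminus C_i)[W]|\ge\tfrac p2\,|Q\setminus C_i|-\Lambda.\tag{5}$$

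Assume (5), and call $C_i$ *alive* if $P(C_i\wedge Q[W])\ge e^{-\Lambda}$. By (2), an alive term has $P(C_i)\ge e^{-\Lambda}$ and $|(Q\setminus C_i)[W]|\le\Lambda/b$. Then (5) gives
$$p\,|Q\setminus C_i|\le4\Lambda/b.$$
Next, $Z\ge\mathcal D(C)\ge b^d\,\mathcal D(Q)$, so
$$\frac{\mathcal D(C_i\setminus Q)}{\mathcal D(Q\setminus C_i)}=\frac{\mathcal D(C_i)}{\mathcal D(Q)}=\frac{P(C_i)\,Z}{\mathcal D(Q)}\ge e^{-\Lambda}b^d .$$
By (1), this implies $b\,|C_i\setminus Q|\le\Lambda+\lambda d+\lambda|Q\setminus C_i|$. Multiplying by $p$ and applying (5) again, we find that every alive term has $|(C_i\setminus Q)[W]|\le w$.

Let $W'=W\setminus\mathrm{var}(Q)$. Restrict $P$ to the event that $Q[W]$ and some alive term are both satisfied, and project this measure onto the coordinates $W'$. Let $\rho$ be its density with respect to the product distribution on $W'$.

An alive term fixes at most $w$ variables of $W'$, so $\rho\le sb^{-w}$. Also $\mathrm E_{\mathcal D}[\rho]\le1$. Bessel's inequality gives
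$$\sum_{S\subseteq W'}\mathrm E_{\mathcal D}[\rho\,\psi_S]^2\le\mathrm E_{\mathcal D}[\rho^2]\le sb^{-w}.$$
The points that satisfy $Q[W]$ but no alive term have $P$-mass at most $se^{-\Lambda}=\tau/4$. Hence $|a_{Q[W]}(S)-\mathrm E_{\mathcal D}[\rho\psi_S]|\le\tau/4$ for all $S\subseteq W'$. So at most $16sb^{-w}/\tau^2=B$ of these sets have $|a_{Q[W]}(S)|\ge\tau/2$.

**Part (f): conclusion.** With probability at least $(\frac12-\frac18-\frac18)e^{-2M}$, the set $W$ is useful, is not degenerate, and satisfies (5). In that case, by Lemma 3, Search returns a $(t+1)$-subset of $U\subseteq R$ with probability at least $1-\gamma$. One of the corresponding extensions of $Q$ lies in $C$.

Each repetition with the true $d$ therefore succeeds with probability at least $e^{-2M}/8$. All $\lceil8Le^{2M}\rceil$ of them fail with probability at most $\gamma$. □

## B Counting the cores

The next lemma is in the spirit of Shearer's inequality [8] and the fractional cover bound of [2]. Here the fractional cover may differ from one set to the next, at the cost of the factor $2^q$.

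**Lemma 12.** *Let $\mathcal V$ be a family of subsets of a finite set, and let $\theta\in(0,1]$. Let $\mathcal R$ be a family of $q$-element subsets. Suppose that each $R\in\mathcal R$ has a random subset that always belongs to $\mathcal V$ and contains each element of $R$ with probability at least $\theta$. Then $|\mathcal R|\le(2^q|\mathcal V|)^{1/\theta}$.*

*Proof.* Assume $\mathcal R$ is nonempty. Order the ground set, and write each $R\in\mathcal R$ as $R_1<\dots<R_q$. Among the members of $\mathcal R$ that begin with $R_1,\dots,R_{i-1}$, let $p_i(R)$ be the fraction that continue with $R_i$. Then
$$\sum_{i=1}^q\ln\frac1{p_i(R)}=\ln|\mathcal R|,$$
and every summand is nonnegative. Averaging over the random subset of $R$, we find an index set $I\subseteq\{1,\dots,q\}$ such that
$$V=\{R_i:i\in I\}\in\mathcal V\qquad\text{and}\qquad\prod_{i\in I}\frac1{p_i(R)}\ge|\mathcal R|^\theta.$$
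Give $R$ one such label $(I,V)$.

Fix a label $(I,V)$. Since the elements are sorted, it prescribes a value $v_i$ for each $i\in I$. Let $X$ be uniform in $\mathcal R$, and put
$$Y=\prod_{i\in I}\frac{1[X_i=v_i]}{p_i(X)}.$$
Given $X_1,\dots,X_{i-1}$, the earlier factors are determined, and the factor for $i$ has expectation at most $1$. So $\mathrm E[Y]\le1$. On the other hand, $Y\ge|\mathcal R|^\theta$ whenever $X$ has label $(I,V)$. Thus each label has probability at most $|\mathcal R|^{-\theta}$. There are at most $2^q|\mathcal V|$ labels, so $1\le2^q|\mathcal V|\,|\mathcal R|^{-\theta}$. □

*Proof of Lemma 7.* Fix a term $C$ and a size $q\le2M$. Let $\mathcal V$ consist of all subsets of those sets $C\setminus C_j$ that have at most $3M$ elements. Then $|\mathcal V|\le s2^{3M}$.

Suppose $C\setminus R$ is a core with $|R|=q$, and draw $C_j$ as in Definition 1. The random set $R\setminus C_j$ lies in $\mathcal V$ and contains each element of $R$ with probability at least $b/8$. By Lemma 12, there are at most $(s2^{5M})^{8/b}$ such sets $R$. Now sum over $C$ and $q$. □

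## C Analysis of the Candidates procedure

We first recall Feldman's argument [11] for completeness. Its last step is the calculation of [15, Lemma 1].

*Proof of Lemma 9.* Given $\mu$ and the ability to evaluate a function $u$ with values in $[0,1]$, the extended Kushilevitz–Mansour algorithm [15, Lemma 11] returns a sparse table $\tilde u$ with $\max_S|\tilde u(S)-\hat u(S)|\le\beta$. With failure probability $\delta'$, it takes time $\mathrm{poly}(n,1/\beta,\log(1/\delta'))$. Take $\delta'=\gamma\beta^2/2$.

Start with $u=0$. While some $S$ with $|S|\le k$ has $|\tilde g(S)-\tilde u(S)|>3\beta$, add $\pm\beta\chi_S$ to $u$, with the sign of that difference. Then clip $u$ to $[0,1]$ and recompute $\tilde u$. Allow at most $\beta^{-2}$ updates, so that the time bound holds on every input.

Suppose the tables are accurate. At each update, $\hat g(S)-\hat u(S)$ has the chosen sign and magnitude more than $\beta$. So the addition lowers $\mathrm E[(g-u)^2]$ by more than $\beta^2$, and clipping does not raise it. The loop therefore ends within the allowed number of updates, with $|\hat g(S)-\hat u(S)|\le5\beta$ for all $|S|\le k$.

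Summing over the terms $G$ of $g$, we have
$$\mathrm E|g-u|=\mathrm E[u-g]+2\,\mathrm E[g(1-u)]\le5\beta+2\sum_G\mathrm E[1_G\,(g-u)].$$
A term of length at most $k$ has at most $2^k$ nonzero coefficients, each of magnitude at most $1$, so it contributes at most $5\beta2^k$ to the sum. A longer term contributes at most $e^{-bk}$. The hypothesis $1[u\ge1/2]$ thus has error at most
$$2\,\mathrm E|g-u|\le30s\beta2^k+4se^{-bk}\le\eta.\qquad\square$$

*Proof of Lemma 10.* Put $\eta=\gamma^3b^{2M}$, and take $k$ and $\beta$ from Lemma 9. Both $k$ and $\ln(1/\beta)$ are $O(L)$. With $K$ from Lemma 7, define $\alpha'\in(0,1)$, $\tau'$ and $B'$ by
$$K\,2^k(4/\sigma)^{k/2}c^{-k}\beta^{-2}\sqrt{\alpha'}=\gamma,\qquad \tau'=\gamma b^k\alpha'\beta,\qquad B'=4b^{-4M}/\tau'^2 .$$

> **Algorithm Candidates**$(Q)$.
>
> 1. Run Search$(Q,\{1,\dots,n\},k,\tau',B')$, obtaining estimates $\tilde a(S)$.
> 2. For each multiple $\kappa'$ of $b^k\beta/2$ in $[0,1/\gamma]$, run the algorithm of Lemma 9 on the variables outside $Q$, with the table
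> $$\tilde g(S)=\kappa'\,\tilde a(S)\prod_{i\in S}\frac2{\sqrt{1-\mu_i^2}}.$$
> Output the AND of $Q$ and the resulting hypothesis.

The running time is $e^{O(L')}$.

**The event over $\Delta$.** Fix a core $Q$. Since $1-\mu_i^2\ge c$, Parseval's identity and (3) show that, for every $\mu$, at most $c^{-k}\beta^{-2}$ sets $U$ with $|U|\le k$ have $|\partial_UF_Q(\mu)|\ge\beta$. For $T\subseteq U$ with $|U|\le k$, Lemma 2 gives
$$\Pr\big[\,|\partial_UF_Q(\mu)|\ge\beta\ \text{ and }\ |\partial_TF_Q(\mu)|<\alpha'\beta\,\big]\le\sqrt{\alpha'}\,(4/\sigma)^{k/2}\,\Pr\big[\,|\partial_UF_Q(\mu)|\ge\beta\,\big].$$
Sum this over $T$, over $U$, and over the at most $K$ cores, which do not depend on $\Delta$. With probability at least $1-\gamma$, none of these events occurs. Fix such a $\Delta$.

**The search succeeds.** Let $Q$ be a core of a major term $C$, and put
$$\kappa=\frac Z{\mathcal D(Q)}=\frac{\mathcal D(C\setminus Q)}{P(C)}\in[\,b^{2M},\,1/\gamma\,].$$
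By (3), $\hat f_Q(S)=\kappa\,a_Q(S)\prod_{i\in S}2/\sqrt{1-\mu_i^2}$. Each factor in this product lies in $[1,1/b]$. Hence $\sum_Sa_Q(S)^2\le b^{-4M}$, and at most $B'$ sets have $|a_Q(S)|\ge\tau'/2$.

Suppose $|U|\le k$ and $|\hat f_Q(U)|\ge\beta$. Then $|\partial_UF_Q(\mu)|\ge\beta$, so every $T\subseteq U$ has
$$|a_Q(T)|\ge\kappa^{-1}b^k\alpha'\beta\ge\tau'.$$
By Lemma 3, except with probability $\gamma$, Search returns all such $U$, and all its estimates are accurate.

**One table is accurate.** Take a grid value $\kappa'$ within $b^k\beta/2$ of $\kappa$. For each returned set $S$,
$$|\tilde g(S)-\hat f_Q(S)|\le b^{-k}\left(|\kappa-\kappa'|+\frac{\tau'}{4\gamma}\right)\le\beta .$$
Every other set of size at most $k$ has $|\hat f_Q(S)|<\beta$. Since $f_Q$ is a DNF with at most $s$ terms, Lemma 9 applies. Except with a further probability $\gamma$, the output $g$ for this $\kappa'$ satisfies
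$$\mathcal D\big(g\ne(f\wedge Q)\big)\le\eta\,\mathcal D(Q)=\gamma^3b^{2M}\,\mathcal D(Q)\le\gamma^3\,\mathcal D(C).\qquad\square$$
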